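# Cube-Root Laws for the Value of Advance Uplink CSI in Joint Downlink-Uplink Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint downlink-uplink beamforming for analog federated learning, as formulated by Zhang et al., selects the broadcast beam using uplink channels that are realized only after local training. We determine, up to absolute constants and in two channel models, how much this advance knowledge can reduce the per-round inverse-SNR objective of that formulation. The benchmark is the best causal design, which fixes the downlink beam first and optimizes the uplink once its channels are observed. Consider $N$ antennas, $K$ devices, and arbitrary downlink channels. If the uplink channel norms are known at broadcast time, the worst-case ratio of the causal to the joint optimum is $\Theta(\min\{N,K\}^{1/3})$. If the uplinks undergo independent Rayleigh fading with known covariances of effective rank at least $r\ge2$, the worst-case ratio over all $K$ is $\Theta((N/r)^{1/3})$; the matching example uses exponentially many devices. In particular, with $N\ge2$ uncorrelated antennas, the ratio is bounded by an absolute constant for all $K$ and all path losses. The coupling in the opposite direction cannot be dropped. With i.i.d. Rayleigh fading on both links, $2\le N\le K^{1/4}$, and suitable SNRs, every uplink design that ignores the downlink channels loses a factor $\Omega(\ln^2K)$.

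## I. Introduction

In wireless federated learning (FL), a base station (BS) repeatedly broadcasts a model, waits while the devices train on it, and collects the results. Analog transmission lets the uplink sum the local models over the air, but it also lets the noise of both links enter the model. A multi-antenna BS can limit this noise by beamforming.

Uplink beamforming with device selection was studied in [3], and the duality between aggregation and multicasting was observed in [4]. Convergence was analyzed for a noisy downlink in [5] and for two noisy links in [6]. Recent designs account for imperfect channel state information (CSI) [7] and for unequal coherence times [8].

Zhang, Dong, Liang, Afana, and Ahmed [1], [2] proposed to optimize the two links together. From a convergence bound they obtain a per-round objective, which is a weighted sum of inverse signal-to-noise ratios (SNRs). Their JDUBF algorithm seeks its minimum over the downlink beam, the uplink beam, and the device powers. Their simulations show large gains over a separate design of the two links.

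The conference version [2] uses one reciprocal channel for the whole round. In [1], the two channels are distinct, and the simulations draw them independently. Yet all design variables are computed at the start of the round. The downlink beam therefore depends on the channel of a transmission that takes place after local training. Such CSI is unavailable when training outlasts the coherence time.

This raises the question of how far the CSI requirement of [1] can be relaxed, and at what cost. In the language of stochastic programming, we ask for the value of perfect information [9], in the ratio form used for prophet inequalities [10]. We know of no earlier bound on this ratio for joint beamforming.

### A. Contributions

We compare the global optimum of the per-round problem in [1] with the best *causal* design, whose downlink beam does not depend on the realized uplink channels.

- For known uplink norms and arbitrary directions, we construct one randomized downlink beam whose expected objective is within $O(\min\{N,K\}^{1/3})$ of the joint optimum for every uplink realization. An explicit network shows that no causal design has a better order.

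- For independent Rayleigh uplinks with known covariances of effective rank at least $r\ge2$, we prove that no joint design improves on the best causal design by more than $O((N/r)^{1/3})$. A network with exponentially many devices attains this order. For uncorrelated antennas the bound is an absolute constant.

- For i.i.d. Rayleigh fading on both links, $2\le N\le K^{1/4}$, and suitable SNRs, we show that every separate design loses $\Omega(\ln^2K)$. In this model, the unbounded part of the joint gain thus comes from adapting the uplink to the downlink, which is causal.

The results cover both uplink schemes of [1]. They concern optimal values of the design objective, and make no claim about the training loss itself or about computational cost. The absolute constants are large and have not been optimized.

Three ideas in the proofs come from earlier work. Random combinations of beams are standard in multicasting [11]. Comparing a scenario with independently sampled ones is the idea behind boosted sampling [12]. The Gaussian shift argument follows the Pajor–Talagrand proof of the dual Sudakov inequality [13].

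### B. Organization and Notation

Section II gives the system model. Section III formulates the two designs and states three lemmas. Section IV contains the main results, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\hat x=x/\|x\|$, and $(a)_+=\max\{a,0\}$. The standard basis vectors are $e_i$. We write $n=\min\{N,K\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. System Model

### A. FL System and Design Objective

Consider one round with an $N$-antenna BS and $K$ single-antenna devices. The BS multicasts the model $\theta\in\mathbb R^D\setminus\{0\}$ with beam $w^{\rm dl}$ over channels $h_k\in\mathbb C^N$. After local training, the devices transmit over channels $g_k\in\mathbb C^N$ with power scaling factors $p_k$, and the BS applies a unit receive beam $u$.

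With transmit phase alignment, device $k$ has gain $\alpha_k=\sqrt{p_k}\,|u^{\mathsf H}g_k|$ and aggregation weight $\rho_k=\alpha_k/\sum_j\alpha_j$. Problem $\mathcal P_3^t$ of [1] is to minimize
$$
\frac{LD}{2}\left(\sigma_{\rm d}^2\sum_k\frac{\rho_k(V+\rho_k)}{|(w^{\rm dl})^{\mathsf H}h_k|^2}+\frac{\sigma_{\rm u}^2}{2(\sum_k\alpha_k)^2}\right)
$$
subject to $\|w^{\rm dl}\|^2\|\theta\|^2\le DP^{\rm dl}$ and $p_k\|\theta\|^2\le DP_k^{\rm ul}$. Here $L$ is the smoothness constant of the losses, and $\sigma_{\rm d}^2,\sigma_{\rm u}^2$ are the noise variances.

For $J$ local steps with learning rate $\eta$, the coefficient is $V=2\eta JL/(1-2\eta JL)$. The learning-rate condition of [1, Corollary 1] gives $V\ge1/4$, which we assume throughout.

Absorb $\sqrt{P^{\rm dl}}/\sigma_{\rm d}$ into $h_k$ and $\sqrt{2P_k^{\rm ul}}/\sigma_{\rm u}$ into $g_k$. For given weights, it is optimal to scale up all powers until one constraint is tight. After removing the factor $L\|\theta\|^2/2$, the objective becomes
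$$
H(w,u,\rho)=\underbrace{\sum_k\frac{\rho_k(V+\rho_k)}{|w^{\mathsf H}h_k|^2}}_{H_{\rm dl}}+\underbrace{\max_k\frac{\rho_k^2}{|u^{\mathsf H}g_k|^2}}_{H_{\rm ul}}, \tag{1}
$$
where $w,u$ are unit vectors and $\rho$ is a probability vector. Terms with $\rho_k=0$ are omitted.

### B. Wireless Channel Model

Except in Section IV-C, the downlink channels are arbitrary, fixed, and known. The uplink matrix $G=[g_1,\dots,g_K]$ is random, and its law given the information available at broadcast time is known. We use one of two models.

**Assumption 1** (known norms). $\|g_k\|=b_k$ for known numbers $b_k$. The directions have an arbitrary joint law.

**Assumption 2** (Rayleigh fading). The channels $g_k\sim\mathcal{CN}(0,R_k)$ are independent, and $b_k^2:=\operatorname{tr}R_k\ge r\|R_k\|$ for an integer $r\in[2,N]$.

The ratio $\operatorname{tr}R_k/\|R_k\|$ is the effective rank of $R_k$. In both models we assume that some device has $h_k\ne0$ and $b_k>0$, since otherwise (1) is always infinite.

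## III. Joint and Causal Downlink-Uplink Beamforming

### A. Problem Formulation

Define
$$
f(w,G)=\min_{u,\rho}H(w,u,\rho),\qquad f^\star(G)=\min_w f(w,G).
$$
The minima exist by lower semicontinuity and compactness. We compare
$$
H_{\rm joint}=\mathbb E f^\star(G)\qquad\text{and}\qquad H_{\rm causal}=\inf_w\mathbb E f(w,G).
$$
The first is the best expected objective that JDUBF, or any other algorithm with advance uplink CSI, could attain. In the second, only the uplink variables depend on $G$. Randomizing $w$ cannot give a value below $H_{\rm causal}$, and $H_{\rm joint}\le H_{\rm causal}$.

**Remark 1.** Without an assumption on the uplink strengths, the ratio can be linear in $n$. Let $h_k=\sqrt V e_k$ for $k\le n$. Give one of these devices, chosen uniformly, a unit uplink channel, and set all other uplinks to zero. Then $H_{\rm joint}\le6$, while $\mathbb Ef(w,G)\ge n^{-1}\sum_{k\le n}|w_k|^{-2}\ge n$.

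### B. Weight Supported by a Pair of Beams

For unnormalized beams $v,z\in\mathbb C^N$, let
$$
c_k(v)=(|v^{\mathsf H}h_k|^2-V)_+,\qquad M(v,z)=\sum_k\min\{c_k(v),|z^{\mathsf H}g_k|\}.
$$
Each link places a cap on the weight of each device, and $M$ is the total weight that fits under both caps. Note that
$$
c_k(tv)\ge t^2c_k(v)\qquad\text{for }t\ge1. \tag{2}
$$
Up to constants, minimizing (1) amounts to supporting a constant total weight with the least beam power.

**Lemma 1.**

(a) If $M(v,z)\ge a$ with $0<a\le1$, then $f(\hat v,G)\le\|v\|^2/a+\|z\|^2/a^2$.

(b) If $f^\star(G)\le\tau/2$, then $M(v,z)\ge1/2$ for some $v,z$ with $\|v\|^2,\|z\|^2\le\tau$.

The next lemma merges several beams into one.

**Lemma 2.** Let $x_1,\dots,x_K\in\mathbb C^N$ carry nonnegative weights.

(a) Given $v_1,\dots,v_j$, there is a $v$ with $\|v\|^2\le3\sum_i\|v_i\|^2$ such that $|v^{\mathsf H}x_k|\ge\max_i|v_i^{\mathsf H}x_k|$ on at least a quarter of the total weight.

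(b) There is a $z$ with $\|z\|^2\le5n$ such that $|z^{\mathsf H}x_k|\ge\|x_k\|$ on at least a quarter of the total weight.

In particular, for any numbers $y_k\ge0$, some $v$ with $\|v\|^2\le3\sum_i\|v_i\|^2$ satisfies
$$
\sum_k\min\{\max_ic_k(v_i),y_k\}\le4\sum_k\min\{c_k(v),y_k\}. \tag{3}
$$
This is part (a) with $x_k=h_k$ and the summands on the left as weights.

The third lemma is used in both cube-root examples.

**Lemma 3.** For every design with finite objective $H$, and every set $S$ of devices with nonzero uplink channels,
$$
\Big(\sum_{k\in S}\rho_k\Big)^3\le\frac{H^2}{4}\Big(\sum_{k\in S}|u^{\mathsf H}\hat g_k|^2\Big)\Big(\sum_{k\in S}\frac{|w^{\mathsf H}h_k|^2}{V}\|g_k\|^2\Big).
$$

*Proof of Lemmas 1–3:* See Appendix A.

## IV. The Value of Advance Uplink CSI

### A. Known Channel Norms

When the norms are known, advance CSI tells the BS which devices can share a receive beam. The array gain at stake is as large as $n$. A causal design loses only its cube root.

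**Proposition 1.** Under Assumption 1, there is a random unit beam $w$, whose law depends only on $(h_k)$, $(b_k)$, and $V$, such that
$$
\mathbb E_w f(w,G)\le Cn^{1/3}f^\star(G)
$$
for every $G$ with column norms $b_k$. Hence $H_{\rm causal}\le Cn^{1/3}H_{\rm joint}$.

Conversely, for every $N$ and $K$, some network satisfying Assumption 1 has
$$
H_{\rm causal}\ge\frac{\lfloor n^{1/3}\rfloor}{48}H_{\rm joint}.
$$

*Proof:* See Appendix B.

The exponent comes from a dichotomy. Suppose that $j$ disjoint groups could each achieve objective about $1$ if their uplink channels were aligned. The BS can serve all of them on the downlink at cost about $j$, which is cheap if $j$ is small. If $j$ is large, the groups can transmit together without any alignment, at uplink cost $O(n/j^2)$. The two costs meet at $j=n^{1/3}$.

### B. Rayleigh Fading

Under Assumption 2 the norms fluctuate as well. A joint design can steer the broadcast toward devices that will have unusually strong uplinks, and their strength is unbounded as $K$ grows. The resulting advantage is nevertheless bounded uniformly in $K$.

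**Proposition 2.** Under Assumption 2,
$$
H_{\rm joint}\ge c\,(r/N)^{1/3}H_{\rm causal}.
$$
Conversely, for all integers $2\le r\le N$, some network satisfying Assumption 2, with at most $\exp(N^{2/3}r^{1/3})$ devices, has $H_{\rm causal}\ge c\,(N/r)^{1/3}H_{\rm joint}$.

*Proof:* See Appendix C.

The proof compares a beam chosen with advance CSI against about $(N/r)^{1/3}$ beams chosen for independent channel samples. The devices that it serves better than all the sampled beams have small total uplink variance. Their contribution then concentrates so strongly that no choice of downlink beam can make it large.

#### 1) Special case of uncorrelated antennas

Taking $r=N$ covers the fading model simulated in [1], with the path losses and shadowing known.

**Corollary 1.** If $N\ge2$ and the channels $g_k\sim\mathcal{CN}(0,\beta_kI)$ are independent, then $H_{\rm causal}\le CH_{\rm joint}$. The constant does not depend on $N$, $K$, $V$, the path losses, the SNRs, or the downlink channels.

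**Remark 2.** When $K/N$ is moderate, a direct argument gives a small constant. Write $g_k=\sqrt{\beta_k}\,\bar g_k$ with $\beta_k>0$, let $\bar G=[\bar g_1,\dots,\bar g_K]$, and put $U=\sum_k\rho_k^2/\beta_k$. Every receive beam has $H_{\rm ul}\ge U/\|\bar G\|^2$.

Ball's theorem [14] states that for unit vectors $x_k$ and $t_k\ge0$ with $\sum_kt_k^2=1$, some unit $u$ has $|u^{\mathsf H}x_k|\ge t_k$ for all $k$. Thus $\min_uH_{\rm ul}\le\sum_k\rho_k^2/\|g_k\|^2$, whose mean for fixed $\rho$ is $U/(N-1)$. Using the optimal $(w,\rho)$ of any one realization as a fixed design gives
$$
H_{\rm causal}\le\max\{1,\|\bar G\|^2/(N-1)\}\,f^\star(G).
$$
If $N\to\infty$ and $K/N\to a$, then $\|\bar G\|^2/N\to(1+\sqrt a)^2$ in probability [15]. Hence $\limsup H_{\rm causal}/H_{\rm joint}\le(1+\sqrt a)^2$. Corollary 1 removes the dependence on $a$.

### C. Separate Downlink and Uplink Design

A causal design adapts the aggregation weights to the downlink gains. In a separate design, the weights depend only on $G$. This is the case for the SDUBF baseline of [1] under the power constraints of Section II.

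**Proposition 3.** Let $2\le N\le K^{1/4}$, with $K$ larger than an absolute constant. Let $h_k\sim\mathcal{CN}(0,VI)$ and $g_k\sim\mathcal{CN}(0,\frac{\ln K}{K}I)$ be all independent. With expectations over both links, the joint optimum is at most $C/\ln K$. Every design whose weights depend only on $G$ has $\mathbb EH\ge c\ln K$, even if its beams depend on both links.

*Proof:* See Appendix D.

Applying Corollary 1 for each downlink realization shows that the best causal design also attains $O(1/\ln K)$ in this network.

### D. Receive Beamforming Only

In the second uplink scheme of [1], the devices do not adjust their phases. In our normalization, $\alpha_k=t_ku^{\mathsf H}g_k$ with $t_k\in[0,1]$, and the weights $\rho_k=\alpha_k/\sum_j\alpha_j$ are complex. The objective is
$$
H^{\rm R}=V\Big(\sum_k|\operatorname{Re}\rho_k|\Big)\sum_k\frac{|\operatorname{Re}\rho_k|}{|w^{\mathsf H}h_k|^2}+\sum_k\frac{|\rho_k|^2}{|w^{\mathsf H}h_k|^2}+\frac1{|\sum_k\alpha_k|^2}.
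$$
Let $f^{\rm R}(w,G)$ be its infimum over $u$ and $(t_k)$.

**Corollary 2.** For all $w$ and $G$, we have $f\le f^{\rm R}\le\pi^2f$. Propositions 1–3 and Corollary 1 hold for $H^{\rm R}$, with different absolute constants.

*Proof:* See Appendix E.

## V. Conclusion

For the per-round objective of [1], advance uplink CSI is worth a worst-case factor $\Theta(\min\{N,K\}^{1/3})$ when the uplink norms are known. Under independent Rayleigh fading of effective rank at least $r\ge2$, the worst-case factor over all $K$ is $\Theta((N/r)^{1/3})$. With uncorrelated antennas, a causal design is therefore order-optimal, while a separate design need not be. The best constant in Corollary 1 and the dependence on $K$ in Proposition 2 remain open.

## Appendix A: Proof of Lemmas 1–3

*Lemma 1.* For (a), take $\rho_k$ proportional to the $k$th summand of $M(v,z)$. If $\rho_k>0$, then
$$
|v^{\mathsf H}h_k|^2\ge V+a\rho_k\ge a(V+\rho_k),\qquad |z^{\mathsf H}g_k|\ge a\rho_k.
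$$
Substitute $w=\hat v$ and $u=\hat z$ in (1).

For (b), take an optimal $(w,u,\rho)$ and put $v=\sqrt\tau w$ and $z=\sqrt\tau u$. Then $|z^{\mathsf H}g_k|\ge\rho_k$ for all $k$. Since $H_{\rm dl}\le\tau/2$, Markov's inequality shows that the devices with $|v^{\mathsf H}h_k|^2\ge V+\rho_k$ carry weight at least $1/2$. ∎

*Lemma 2.* The cases of zero total weight or all $v_i=0$ are trivial. For (a), let $v=\sum_i\pm v_i$ with independent uniform signs. Condition on all signs except that of an index maximizing $|v_i^{\mathsf H}x_k|$. Since $\max\{|a+b|,|a-b|\}\ge\max\{|a|,|b|\}$, the inequality for $k$ holds with probability at least $1/2$.

Let $X$ be the fraction of weight on which it holds, and let $Y=\|v\|^2/\mathbb E\|v\|^2$. Then $\mathbb E(X-Y/4)\ge1/4$. An outcome with $X-Y/4\ge1/4$ has $X\ge1/4$ and $Y\le3$.

For (b), use the same argument with a complex Gaussian $z$ of covariance $I/\ln2$ on the span of the $x_k$. Each inequality holds with probability at least $1/2$, and $3\mathbb E\|z\|^2\le3n/\ln2\le5n$. ∎

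*Lemma 3.* For $\rho_k>0$, write
$$
\rho_k^3=\frac{V\rho_k}{|w^{\mathsf H}h_k|^2}\cdot\frac{\rho_k^2}{\|g_k\|^2}\cdot\frac{|w^{\mathsf H}h_k|^2\|g_k\|^2}{V}.
$$
The first factors sum to at most $H_{\rm dl}$. The second factor is at most $H_{\rm ul}|u^{\mathsf H}\hat g_k|^2$. Take cube roots, sum, and apply Hölder's inequality together with $H_{\rm dl}H_{\rm ul}\le H^2/4$. ∎

## Appendix B: Proof of Proposition 1

### 1) The causal beam

Put $q=n^{1/3}$. Let $\Phi$ be the smallest $\tau$ for which some $v$ satisfies
$$
\|v\|^2\le\tau,\qquad\sum_k\min\{c_k(v),\sqrt{\tau/n}\,b_k\}\ge1. \tag{4}
$$
This minimum is positive, finite, and attained, say by $v_0$. Fix a probability vector $\rho^0$ with $\rho_k^0\le\min\{c_k(v_0),\sqrt{\Phi/n}\,b_k\}$.

For any admissible $G$, apply Lemma 1(b) with $\tau=2f^\star(G)$. By (2) and $|z^{\mathsf H}g_k|\le\sqrt\tau b_k$,
$$
\sum_k\min\{c_k(\sqrt2v),2\sqrt\tau b_k\}\ge1.
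$$
So (4) is feasible at level $4n\tau$, which gives
$$
2f^\star(G)\ge\Phi/(4n). \tag{5}
$$

*Step 1: Short lists of beams.* Consider the levels $\tau_s=16^{-s}\Phi/(25q)$ for those integers $s\ge0$ with $\tau_s\ge\Phi/(4n)$. Fix one level and put $m_k(v)=\min\{c_k(v),\sqrt{\tau_s}\,b_k\}$.

Start with an empty list. Let $\bar m_k$ be the maximum of $m_k$ over the current list, or zero if it is empty. Append a vector $v$ with $\|v\|^2\le\tau_s$ whenever
$$
\sum_k(m_k(v)-\bar m_k)_+\ge1/4. \tag{6}
$$

We claim that the list never reaches length $j=\lceil32\sqrt{n\tau_s/\Phi}\,\rceil$. Since $\sqrt{n\tau_s/\Phi}\ge1/2$,
$$
16\le j\le34\sqrt{n\tau_s/\Phi}\le7q4^{-s}.
$$
At length $j$ we would have $\sum_k\bar m_k\ge j/4$. By (3), some $v$ with $\|v\|^2\le3j\tau_s\le21\Phi/25$ would have $\sum_km_k(v)\ge j/16$. Multiplying by $16/j\le1$ gives
$$
\sum_k\min\{c_k(v),\tfrac12\sqrt{\Phi/n}\,b_k\}\ge1.
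$$
Then (4) would be feasible at level $21\Phi/25$, contradicting the definition of $\Phi$.

The final list $(v_{s,i})_i$ therefore has at most $7q4^{-s}$ members, and (6) fails for every $v$ with $\|v\|^2\le\tau_s$.

*Step 2: One random beam.* Put $A_s=2^{-s}q\tau_s$, and draw $x\sim\mathcal{CN}(0,\Gamma)$ with
$$
\Gamma=\frac{v_0v_0^{\mathsf H}}{\Phi}+\sum_s\sum_i\frac{v_{s,i}v_{s,i}^{\mathsf H}}{A_s},\qquad\operatorname{tr}\Gamma\le1+7\sum_{s\ge0}2^{-s}=15.
$$
This beam has the following property.

(P) Let $a_k\ge0$ be weights with $V+a_k\le A\,h_k^{\mathsf H}\Gamma h_k$ whenever $a_k>0$. For each $t>0$, with probability at least $1-2t$, the devices with $c_k(\sqrt{A/t}\,x)\ge a_k$ carry at least half of the total weight.

Indeed, a device of positive weight fails only if $|x^{\mathsf H}h_k|^2<t\,h_k^{\mathsf H}\Gamma h_k$. This has probability at most $t$, and Markov's inequality gives (P).

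Let $\mathcal E$ be the event that $\|x\|^2\le60$ and that the conclusion of (P) holds for $a=\rho^0$, $A=\Phi$, and $t=1/8$. Then $\Pr(\mathcal E)\ge1/2$. We take $w=\hat x$, conditioned on $\mathcal E$.

On $\mathcal E$, the devices with $c_k(\sqrt{8\Phi}\,x)\ge\rho_k^0$ carry $\rho^0$-weight at least $1/2$. For any admissible $G$, apply Lemma 2(b) to their uplink channels and scale by $\sqrt{\Phi/n}$. This gives $z$ with $\|z\|^2\le5\Phi$ and $M(\sqrt{8\Phi}\,x,z)\ge1/8$. By Lemma 1(a),
$$
f(w,G)\le8\cdot480\Phi+64\cdot5\Phi=4160\Phi. \tag{7}
$$

*Step 3: Comparison for a given $G$.* If $2f^\star(G)>\Phi/(25q)$, then (7) proves the claim. Otherwise choose $s\ge0$ with $\tau_s/16<2f^\star(G)\le\tau_s$. By (5), this is one of the levels of Step 1.

Take $v,z$ from Lemma 1(b) at level $\tau_s$. Since $|z^{\mathsf H}g_k|\le\sqrt{\tau_s}\,b_k$, we have $\sum_k\min\{m_k(v),|z^{\mathsf H}g_k|\}\ge1/2$. As (6) fails, the weights $a_k=\min\{\bar m_k,|z^{\mathsf H}g_k|\}$ sum to at least $1/4$. They satisfy the hypothesis of (P) with $A=A_s$.

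Thus, conditionally on $\mathcal E$ and except with probability at most $4t$, we have $M(\sqrt{A_s/t}\,x,z)\ge1/8$. In that case Lemma 1(a) gives $f(w,G)\le480A_s/t+64\tau_s$. Hence
$$
\Pr\big(f(w,G)>64\tau_s+y\big)\le1920A_s/y\qquad(y>0).
$$
Integrate this tail bound up to the limit in (7), using $\Phi/A_s=25\cdot32^s$:
$$
\mathbb E_wf(w,G)\le64\tau_s+1920\cdot2^{-s}q\tau_s\big(1+\ln(55\cdot32^s)\big)\le Cq\tau_s.
$$
Since $\tau_s<32f^\star(G)$, the pointwise bound follows. Averaging over $G$ gives the bound on $H_{\rm causal}$.

### 2) The matching network

Now let $q=\lfloor n^{1/3}\rfloor$. Divide devices $1,\dots,q^3$ into $q$ groups of size $q^2$, and give any remaining devices zero channels. Devices in group $i$ have $h_k=\sqrt Ve_i$.

Choose a group $I$ uniformly at random. Set $g_k=q^{-2}e_1$ in group $I$, and $g_k=q^{-2}e_k$ in the other groups. With $w=e_I$, $u=e_1$, and equal weights on group $I$, the objective is at most $(V+1)/V+1\le6$.

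Fix a causal beam $w$. With probability at least $1/2$, $|w_I|^2\le2/q$. On this event, if group $I$ carries weight at least $1/2$, then $H_{\rm dl}\ge q/4$.

Otherwise, apply Lemma 3 to the other groups. Its two sums on the right are at most $1$ and $q^{-2}$, so $H\ge q/\sqrt2$. Hence $H_{\rm causal}\ge q/8$, and the ratio is at least $q/48$. ∎

## Appendix C: Proof of Proposition 2

We use three standard inequalities.

**(F1)** Let $x_k$ be independent random vectors in $\mathbb C^N$, and let $\varphi_k:\mathbb C\to\mathbb R$ be $\ell_k$-Lipschitz. Then
$$
\mathbb E\sup_{\|z\|\le1}\sum_k\big(\varphi_k(z^{\mathsf H}x_k)-\mathbb E\varphi_k(z^{\mathsf H}x_k)\big)\le4\Big(\sum_k\ell_k^2\,\mathbb E\|x_k\|^2\Big)^{1/2}.
$$
Indeed, symmetrization and Maurer's vector contraction inequality [16] bound the left side by $2\sqrt2\,\mathbb E\|\sum_k(\epsilon_k+\mathrm i\epsilon_k')\ell_kx_k\|$, with independent uniform signs. Cauchy–Schwarz gives the stated bound.

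**(F2)** If $Y$ is an $\ell$-Lipschitz function of a $\mathcal{CN}(0,I)$ vector, then $\Pr(Y\ge\mathbb EY+t)\le e^{-t^2/\ell^2}$ for $t>0$ [17, Theorem 5.6].

**(F3)** For $m\le N$ and $t>0$, all singular values of an $N\times m$ real standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$ [18, Theorem II.13].

### 1) Two causal guarantees

Discard devices with $R_k=0$, and write $\sigma_k(z)=(z^{\mathsf H}R_kz)^{1/2}$. Let $\rho$ be a probability vector with $\rho_k\le c_k(v)$ for all $k$. We show that, for an absolute constant $C_0$,
$$
H_{\rm causal}\le C_0\Big(\|v\|^2+\sum_k\rho_k^2/b_k^2\Big), \tag{8}
$$
$$
H_{\rm causal}\le C_0(\|v\|^2+\|z\|^2)\quad\text{if also }\rho_k\le\sigma_k(z)\text{ for all }k. \tag{9}
$$

The eigenvalues $\lambda_i$ of $R_k/b_k^2$ sum to $1$ and are at most $1/2$. By concavity, $\ln(1+\lambda_it)\ge2\lambda_i\ln(1+t/2)$ for $t\ge0$. Therefore
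$$
\mathbb E\frac{b_k^2}{\|g_k\|^2}=\int_0^\infty\prod_i(1+\lambda_it)^{-1}dt\le\int_0^\infty(1+t/2)^{-2}dt=2.
$$
Let $W=\sum_k\rho_k\min\{1,\|g_k\|/b_k\}$. Jensen's inequality gives $\mathbb EW^{-2}\le3$.

For each realization, apply Lemma 2(a) to the beams $(\rho_k/b_k)\hat g_k$, with $x_k=g_k$ and the summands of $W$ as weights. This gives a receive beam $z'$ with $\|z'\|^2\le3\sum_k\rho_k^2/b_k^2$ and $M(v,z')\ge W/4$. Lemma 1(a) proves (8). In particular, $H_{\rm causal}$ is finite.

For (9), suppose first that some $\rho_k\ge1/3$. Then $c_k(\sqrt3v)\ge1$ and $b_k\|z\|\ge1/3$, so (8) applied to that single device suffices.

Otherwise, split the devices of positive weight into two sets, each of weight at least $1/3$. Let $W_1,W_2$ be the sums of $\rho_k\min\{1,|z^{\mathsf H}g_k|/\sigma_k(z)\}$ over these sets. They are independent, and $M(v,z)\ge W_1+W_2$. Since $\mathbb E|\zeta|^{-1}=\sqrt\pi$ for $\zeta\sim\mathcal{CN}(0,1)$, Jensen's inequality gives $\mathbb EW_i^{-1}\le3(1+\sqrt\pi)$. Hence
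$$
\mathbb E(W_1+W_2)^{-2}\le\tfrac14\,\mathbb EW_1^{-1}\,\mathbb EW_2^{-1}\le C,
$$
and Lemma 1(a) proves (9).

### 2) The lower bound on the joint optimum

Put $q=\lceil(N/r)^{1/3}\rceil$ and $\varepsilon=1/2000$. Scaling all channels by a common factor preserves $H_{\rm causal}/H_{\rm joint}$, so we may assume
$$
H_{\rm causal}=3C_0\Lambda,\qquad\Lambda=q/\varepsilon^2.
$$
It suffices to prove $H_{\rm joint}\ge1/4$.

*Step 1: A fixed beam supports little weight.* For $\|v\|^2,\|z\|^2\le\Lambda$, both
$$
\sum_k\min\{c_k(v),\Lambda b_k^2\}\qquad\text{and}\qquad\sum_k\min\{c_k(v),\sigma_k(z)\}
$$
are less than $1$. Otherwise a probability vector would fit below the summands, and (8) or (9) would give $H_{\rm causal}\le2C_0\Lambda$.

Apply this to $v/\sqrt\varepsilon$ and $z/\varepsilon$, and use (2). For $\|v\|^2\le q/\varepsilon$ and $\|z\|\le1$, we obtain
$$
\sum_k\min\{c_k(v),qb_k^2/\varepsilon\}\le\varepsilon,\qquad\sum_k\min\{c_k(v),\sigma_k(z)\}\le\varepsilon. \tag{10}
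$$

Call $a\in[0,\infty)^K$ *light* if both sums in (10), with $a_k$ in place of $c_k(v)$, are at most $4\varepsilon$ for all $\|z\|\le1$. The vector $c(v)=(c_k(v))_k$ is light whenever $\|v\|^2\le q/\varepsilon$. By (3), so is the entrywise maximum of up to $q+1$ vectors $c(v_i)$ with $\|v_i\|\le1$, because $3(q+1)\le q/\varepsilon$.

Write $S(a)=\{k:a_k\ge qb_k^2/\varepsilon\}$ and $B(S)=\sum_{k\in S}b_k^2$. For light $a$,
$$
\sum_{k\notin S(a)}a_k\le4\varepsilon,\qquad B(S(a))\le4\varepsilon^2/q. \tag{11}
$$
Apply (F1) on $S(a)$, and note that $\mathbb E\min\{a_k,|z^{\mathsf H}g_k|\}\le\min\{a_k,\sigma_k(z)\}$. For every fixed light $a$, this gives
$$
\mathbb E\max_{\|z\|\le1}\sum_k\min\{a_k,|z^{\mathsf H}g_k|\}\le4\varepsilon+4\varepsilon+4\sqrt{B(S(a))}\le16\varepsilon. \tag{12}
$$

*Step 2: A good joint design relies on a set of small variance.* Suppose, for a contradiction, that $\Pr(f^\star(G)\le1/2)\ge1/2$. Choose $(v_0,z_0)$, measurably in $G$, to maximize $M$ over the two unit balls. By Lemma 1(b), $M(v_0,z_0)\ge1/2$ with probability at least $1/2$.

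Let $v_1,\dots,v_q$ be independent copies of $v_0$, independent of $G$. For $0\le i\le q$, define
$$
F_i=\{k\in S(c(v_i)):c_k(v_i)>c_k(v_j)\text{ for all }j\ne i\}.
$$
These sets are disjoint and identically distributed. They all lie in $S(\max_ic(v_i))$. Thus (11) gives
$$
\mathbb EB(F_0)\le\frac{4\varepsilon^2}{q(q+1)}.
$$
With probability at least $0.9$, therefore, $B(F_0)\le B_0:=40\varepsilon^2/q^2$.

The vector $\bar c=\max_{i\ge1}c(v_i)$ is light and independent of $G$. By (12), with probability at least $0.9$, the devices with $c_k(v_0)\le\bar c_k$ contribute at most $160\varepsilon$ to $M(v_0,z_0)$. By (11), those outside $S(c(v_0))$ contribute at most $4\varepsilon$. All other devices belong to $F_0$.

Define
$$
Y(x,G)=\max_{F:\,B(F)\le B_0}\ \max_{\|z\|\le1}\ \sum_{k\in F}\min\{c_k(x),|z^{\mathsf H}g_k|\}.
$$
Since $1/2-164\varepsilon\ge2/5$, intersecting the three events gives
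$$
\Pr\Big(\max_{\|v\|\le1}Y(v,G)\ge2/5\Big)\ge0.3. \tag{13}
$$

*Step 3: Concentration for a fixed beam.* Fix $x$ with $\|x\|^2\le q/\varepsilon$. By (12), $\mathbb EY(x,G)\le1/20$. Write $g_k=R_k^{1/2}\gamma_k$ with independent $\gamma_k\sim\mathcal{CN}(0,I)$. By Cauchy–Schwarz, the Lipschitz constant of $Y$ in $(\gamma_k)$ is at most
$$
\max_{F:\,B(F)\le B_0}\Big(\sum_{k\in F}\|R_k\|\Big)^{1/2}\le\sqrt{B_0/r}.
$$
Hence (F2) gives
$$
\Pr(Y(x,G)\ge1/10)\le e^{-r/(400B_0)}=e^{-250rq^2}. \tag{14}
$$

*Step 4: One good beam yields many.* Let $\nu$ be the law of $\xi\sim\mathcal{CN}(0,(q/N)I)$, and let
$$
\mathcal A(G)=\{x:\|x\|^2\le q/\varepsilon,\ Y(x,G)\ge1/10\}.
$$
Fix $G$ and $v$ with $\|v\|\le1$ and $Y(v,G)\ge2/5$, together with a maximizing pair $(F,z)$.

By the symmetry of $\xi$, each device has $c_k(v+\xi)\ge c_k(v)$ with probability at least $1/2$. The fraction of $Y(v,G)$ contributed by such devices lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Also, $\Pr(\|v+\xi\|^2>q/\varepsilon)\le2\varepsilon$. Thus
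$$
\Pr\nolimits_\xi(v+\xi\in\mathcal A(G))\ge1/4.
$$

The density of $v+\xi$ relative to $\nu$ has second moment $e^{2N\|v\|^2/q}$ under $\nu$. By Cauchy–Schwarz and $N\le rq^3$,
$$
\nu(\mathcal A(G))\ge e^{-2N/q}/16\ge e^{-2rq^2}/16.
$$
Now (13), (14), and Fubini's theorem give
$$
\frac{0.3}{16}e^{-2rq^2}\le\mathbb E\,\nu(\mathcal A(G))\le e^{-250rq^2},
$$
which is impossible. Hence $f^\star(G)>1/2$ with probability at least $1/2$, and $H_{\rm joint}\ge1/4$.

### 3) The matching network

If $N<128r$, a single-device network suffices, since the ratio is always at least $1$. Otherwise put
$$
q=\lfloor(N/(128r))^{1/3}\rfloor,\qquad K=\lceil e^{2rq^2}\rceil+1\le e^{3rq^2}.
$$

Draw independent $N\times r$ real standard Gaussian matrices $Z_1,\dots,Z_K$. Apply (F3) with $t=\sqrt N/4$ to each concatenation of $q$ distinct matrices. We have $\sqrt{qr}\le\sqrt N/4$ and $2K^qe^{-N/32}\le2e^{-rq^3}<1$. So we can fix a realization in which all these singular values lie in $[\sqrt N/2,3\sqrt N/2]$.

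Let $P_k$ be the orthogonal projection onto the range of $Z_k$. Then $P_k\preceq(4/N)Z_kZ_k^{\mathsf T}$, and hence
$$
\sum_{k\in S}P_k\preceq9I\qquad\text{whenever }|S|=q. \tag{15}
$$
Choose $h_k$ of norm $\sqrt V$ in the range of $P_k$, and set $R_k=P_k/(rq^2)$. Each $R_k$ has effective rank $r$.

*Joint design.* Serving device $k$ alone costs at most $5+\|g_k\|^{-2}$. Each device has $\|g_k\|\ge1$ with probability at least $e^{-rq^2}$. The probability that none of devices $2,\dots,K$ does is at most $\exp(-e^{rq^2})\le1/(2q^2)$. In that event use device $1$, which is independent of the others and has $\mathbb E\|g_1\|^{-2}\le2q^2$. Thus $H_{\rm joint}\le7$.

*Causal design.* Fix $w$, put $d_k=|w^{\mathsf H}h_k|^2/V$, and let $S$ index the $q$ largest $d_k$. By (15), $\sum_{k\in S}d_k\le9$, so $d_k\le9/q$ outside $S$. Also, $\sum_{k\in S}|u^{\mathsf H}\hat g_k|^2\le9$ for every unit $u$.

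Neither $S$ nor $(d_k)$ depends on $G$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_{k\in S}d_k\|g_k\|^2\le18/q^2.
$$
On this event, if $S$ carries weight at least $1/2$, Lemma 3 gives $H\ge q/18$. Otherwise the devices outside $S$ give $H_{\rm dl}\ge q/18$. Hence $H_{\rm causal}\ge q/36$. ∎

## Appendix D: Proof of Proposition 3

*Joint design.* Take $w=u=e_1$. Among devices $2,\dots,K$, select those with
$$
|e_1^{\mathsf H}h_k|^2\ge\tfrac V2\ln K,\qquad|e_1^{\mathsf H}g_k|^2\ge\tfrac{\ln K}{K}.
$$
Each is selected independently with probability $1/(e\sqrt K)$. By Chernoff's bound, at least $\sqrt K/6$ are selected, except with probability $e^{-c\sqrt K}$. Equal weights on them give $H\le10/\ln K+36/\ln K$. In the exceptional event, use device $1$ alone with matched beams, at expected cost $O(K)$. The overall expectation is $O(1/\ln K)$.

*Separate design.* For large $K$, with probability at least $1/2$, every device has $\|g_k\|^2\le2K^{-3/4}\ln K$. Fix such a $G$, which also fixes $\rho$. If some $\rho_k\ge K^{-1/3}$, then
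$$
H_{\rm ul}\ge K^{1/12}/(2\ln K)\ge\ln K.
$$

Otherwise $N\sum_k\rho_k^2\le K^{-1/12}$. Put $\delta=K^{-1/72}$ and $\varphi(x)=\min\{|x|^{-2},\delta^{-2}\}$. This function is $2\delta^{-3}$-Lipschitz, and
$$
H_{\rm dl}\ge\sum_k\rho_k\varphi(w^{\mathsf H}h_k/\sqrt V).
$$
For each fixed unit $w$, the mean of the right side is at least $\int_{\delta^2}^1e^{-y}y^{-1}dy\ge(\ln K)/(36e)$. Applying (F1) to the functions $-\rho_k\varphi$ gives
$$
\mathbb E\min_wH_{\rm dl}\ge\frac{\ln K}{36e}-8\delta^{-3}\Big(N\sum_k\rho_k^2\Big)^{1/2}\ge\frac{\ln K}{36e}-8.
$$
Averaging over $G$ completes the proof. ∎

## Appendix E: Proof of Corollary 2

Given a receive-only design, put $\rho_k'=(\operatorname{Re}\rho_k)_+/\sum_j(\operatorname{Re}\rho_j)_+$. The denominator is at least $1$, so
$$
\rho_k'\le|\operatorname{Re}\rho_k|\le|\rho_k|\le\frac{|u^{\mathsf H}g_k|}{|\sum_j\alpha_j|}.
$$
Together with $\sum_k|\operatorname{Re}\rho_k|\ge1$, this gives $H(w,u,\rho')\le H^{\rm R}$. If $\rho$ depends only on $G$, so does $\rho'$.

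Conversely, take $(u,\rho)$ with finite objective in (1), and put $A=H_{\rm ul}^{-1/2}$. Choose $t_k\in[0,1]$ so that $|\alpha_k|=A\rho_k$. Every finite family of complex numbers has a subfamily whose sum has modulus at least $1/\pi$ times the sum of all the moduli [19, Lemma 6.3]. Silence the devices outside such a subfamily.

The new sum has modulus at least $A/\pi$, and the new weights have modulus at most $\pi\rho_k$. Hence $H^{\rm R}\le\pi^2H$. The two comparisons transfer all the stated bounds. ∎
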